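# Efficiency Bounds and Wald Inference When the Nuisance Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

When a nuisance function cannot be estimated consistently, the second-order remainder of a semiparametric estimator adds to its first-order variance, and the classical efficiency bound is out of reach. We determine the bound that replaces it, with its exact constant. The setting is a moment model with conditional and unconditional restrictions, which includes randomized trials, instrumental variables, and estimating equations for clustered outcomes. The covariate dimension is unrestricted, and the nuisance class is any noise-stable family of densities bounded above and below. For every prior whose learning curve has no jump at the sample size, the local asymptotic minimax bound is the classical bound evaluated at the posterior predictive distribution. A cross-fitted estimator attains it, is asymptotically normal, and has a consistent sandwich variance. Without any prior, we show that estimating the target is equivalent to learning the efficient score: the attainable information is the efficient information minus the mean squared error of the learned score. An example with many small cells shows that noise stability cannot be dropped.

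## 1 Introduction

Semiparametric estimators are usually analyzed through the expansion
$$
\hat\Psi-\Psi(P)=\frac1n\sum_{i=1}^nD^*(O_i)+R_{\rm rem}. \tag{1}
$$
Here $D^*=S_P/I(P)$, where $S_P$ is the efficient score and $I(P)=PS_P^2$ is the efficient information. Classical theory makes the remainder negligible and obtains the variance $1/\{nI(P)\}$. Li and Wu (2026) study the near-boundary regime, in which the remainder is almost centered but $n\mathrm{Var}(R_{\rm rem})\to c_R>0$. They take $c_R$ as given, assume asymptotic normality, and leave open how to verify that assumption and how to estimate $c_R$ without resampling.

Their regime raises a more basic question: how much of $c_R$ is forced by the problem? Answering it requires an efficiency bound that remains sharp when the nuisance is only partly learnable. One would then like an estimator that attains the bound and comes with a valid standard error.

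This paper provides both. Let $\hat P_n$ be the posterior predictive distribution under a prior on the nuisance class. We show that the attainable information is
$$
I(\hat P_n)=I(P)-E_P\|S_{\hat P_n}-S_P\|^2_{L^2(P)}+o_P(1). \tag{2}
$$
The smallest remainder variance is therefore $1/I(\hat P_n)-1/I(P)$. The lower bound applies to all estimators. The estimator attaining it is asymptotically normal, and its ordinary Wald interval is valid (Theorem 3.1). Removing the prior gives an equivalence between the risk functions of estimators of $\Psi$ and those of learners of $S_P$ (Theorem 4.1).

Klaassen (1987) showed that efficient estimation is essentially equivalent to consistent estimation of the efficient influence function; here the equivalence is quantitative and holds when consistency fails. Robins and Ritov (1997) showed that the classical bound can be unattainable in high-dimensional randomized studies. The closest general result is due to Mou, Wainwright and Bartlett (2022). For linear functionals with known propensity, they bound the excess risk above by twice a half-sample regression error, prove lower bounds up to constants, and point to exact constants as an open direction. Here the constant is exact and the model is more general.

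Exact constants are known in special structures. Chioda and Jansson (2009) use invariance in the Gaussian linear model with many instruments. Dalalyan, Golubev and Tsybakov (2006) obtain the vanishing second-order term in a smooth shift model. Jiang et al. (2022) and Celentano and Wainwright (2023) analyze particular estimators in high-dimensional generalized linear models. We assume no linear, index or invariance structure for the nuisance.

The main obstacle is that the natural least favorable direction, $\hat p_nS_{\hat P_n}$, depends on the data and so does not define a submodel. We construct a direction that does not depend on the data and yet acts in almost the same way on every stable statistic. The construction uses overlap concentration under weak Gaussian side information, an idea from high-dimensional Bayesian inference (see Barbier, 2021, and its references). It also uses a low-rank decomposition of Gaussian polynomials in the spirit of De and Servedio (2014).

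## 2 Setup and the Attainable Information

### 2.1 Moment models

We observe i.i.d. copies of $O=(W,Y)$ with values in a standard Borel space. The covariate is $W$, and $Y$ collects all other variables. Let $\rho_\psi=\rho_0-\psi g$, where $\rho_0$ and $g$ are known $\mathbb R^k$-valued functions of $O$ and $\psi$ is scalar.

Fix $0\le k_0\le k$. An *instrument* is a square-integrable function $a(W)\in\mathbb R^k$ whose first $k_0$ coordinates are constant. Let $\mathcal A$ be the space of instruments, and fix $a_0\in\mathcal A$.

The model $\mathcal M$ consists of the laws with $P(a_0^\top g)>0$ such that, for some $\psi$, the first $k_0$ coordinates of $\rho_\psi$ have mean zero and the others have conditional mean zero given $W$. This value is
$$\Psi(P)=P(a_0^\top\rho_0)/P(a_0^\top g).$$
We use the same formula for mixtures of laws in $\mathcal M$.

**Definition 2.1 (Efficient Information).** For such a mixture $P$, let
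$$
\mathcal J(a,P)=2P(a^\top g)-P(a^\top\rho_{\Psi(P)})^2,\qquad I(P)=\max_{a\in\mathcal A}\mathcal J(a,P).
$$
Write $a_P$ for the maximizer and $S_P=a_P^\top\rho_{\Psi(P)}$.

For $P\in\mathcal M$, these are the usual optimal instrument, efficient score and efficient information (cf. Chamberlain, 1987). Completing the square gives
$$
\mathcal J(a,P)=I(P)-P(a^\top\rho_{\Psi(P)}-S_P)^2. \tag{3}
$$

**Remark 2.1 (Examples).**

a. *Randomized trials.* Let $Y=(A,Y')$, with known propensity $\pi(W)$. Take $k_0=1$ and
$$\rho_\psi=\Big(\Big\{\frac A\pi-\frac{1-A}{1-\pi}\Big\}Y'-\psi,\ \ A-\pi\Big).$$
Then $\Psi$ is the average treatment effect, and the instruments index the augmented inverse probability weighted (AIPW) estimators. A stepped-wedge trial has the same form, with the cluster as the unit and the crossover time as the arm.

b. *Instrumental variables.* Take $k_0=0$ and $\rho_\psi=Y_1-\psi Y_2$. The nuisance is the optimal instrument $E(Y_2\mid W)/\mathrm{Var}(\rho_\psi\mid W)$.

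c. *Clustered outcomes.* Take $k_0=0$ and let $\rho_\psi$ be a cluster's vector of residuals. The nuisance includes their conditional covariance matrix.

### 2.2 Regularity Conditions

Let $\mathcal P\subset\mathcal M$ be the nuisance class. Everything may depend on $n$ except $k$, a constant $B$, and a function $\omega$ with $\omega(0+)=0$.

**Assumption 2.1 (Boundedness and Identification).** There is a product probability measure $Q=Q_W\otimes\nu$ such that every $P\in\mathcal P$ has covariate law $Q_W$ and a $Q$-density $p$ with $B^{-1}\le p\le B$. Moreover:

i. $|\rho_0|,|g|,|a_0|\le B$;

ii. $|\Psi(P)|\le B$ and $P(a_0^\top g)\ge B^{-1}$ for $P\in\mathcal P$;

iii. $\Omega_\psi(w):=\mathrm{Cov}_\nu\{\rho_\psi(w,\cdot)\}$ has eigenvalues at least $B^{-1}$ for all $w$ and $|\psi|\le B+1$.

**Assumption 2.2 (Noise Stability).** The law $Q_W$ is that of $\Phi(X)$, where $\Phi$ is measurable and $X$ is standard Gaussian of any finite dimension. Put $X_\tau=e^{-\tau}X+(1-e^{-2\tau})^{1/2}X'$, with $X'$ an independent copy. For $f=\rho_0$, for $f=g$, and for every density $f$ in $\mathcal P$,
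$$
\int E\,|f(\Phi(X),y)-f(\Phi(X_\tau),y)|^2\,\nu(dy)\le\omega(\tau).
$$

This is a dimension-free continuity condition, and it does not imply learnability. With Gaussian covariates it covers all functions with bounded Lipschitz constant, as well as indicators of half-spaces. It also covers Lipschitz functions of a fixed number of unit-norm linear indices when the covariate has i.i.d. coordinates from any fixed law with finite variance, including a discrete law.

### 2.3 Learners and local risk

Under Assumption 2.1, the optimal instruments on the convex hull of $\mathcal P$ are bounded by a constant $B_1$ (Supplement S1). Any larger fixed $B_1$ may be used.

**Definition 2.2 (Learner).** A learner $\alpha$ maps a sample to an instrument bounded by $B_1$. Its *attained information* is
$$
J(\alpha,P)=E_P\mathcal J(\alpha,P)=I(P)-E_P\|\alpha^\top\rho_{\Psi(P)}-S_P\|^2_{L^2(P)}.
$$

**Definition 2.3 (Local Risk).** A loss is a continuous even function $\ell:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$ and has $\ell(0)=0$. Let $\mathcal N_n(P,M)$ be the set of $P'\in\mathcal M$ with a density satisfying $\|p'-p\|_\infty\le M/\sqrt n$. For a possibly randomized estimator $T$ based on $n$ observations, put
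$$
\mathrm{Risk}_{n,M}(T,P)=\sup_{P'\in\mathcal N_n(P,M)}E_{P'}\,\ell\big(\sqrt n\{T-\Psi(P')\}\big).
$$
The Gaussian benchmark is $R_\ell(x)=E\,\ell\{N(0,1/x)\}$ for $x>0$, and $R_\ell(x)=\sup\ell$ for $x\le0$. It is nonincreasing and uniformly continuous.

## 3 The Predictive Efficiency Bound

### 3.1 Definition and estimator

Let $\Pi_n$ be any finitely supported prior on $\mathcal P$, with no restriction on the size of its support. Draw $P\sim\Pi_n$, and then draw the observations from $P$. The predictive density is $\hat p_m=\mathbb E(p\mid O_1,\dots,O_m)$. We identify laws with their densities and write
$$
\hat a_m=a_{\hat p_m},\qquad I_n(P)=J(\hat a_n,P).
$$

**Assumption 3.1 (No Jump in the Learning Curve).** $\mathbb E\|\hat p_m-\hat p_n\|^2_{L^2(Q)}\to0$ whenever $m/n\to1$.

The curve $m\mapsto\mathbb E\|\hat p_m\|^2$ is bounded and monotone. The assumption excludes only a sample size located at one of its jumps, and Section 4 does not use it.

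**Definition 3.1 (Predictive Cross-Fitting).** Fix $m<N\le n$. For a set $\mathcal S\subset\{1,\dots,N\}$ of size $m$, let $\hat a_{\mathcal S}$ be $\hat a_m$ computed from the observations in $\mathcal S$. Let $\mathrm{Ave}$ denote the average over all such $\mathcal S$ and all $i\le N$ outside $\mathcal S$. Put
$$
\Gamma_N(\psi)=\mathrm{Ave}\ \hat a_{\mathcal S}(W_i)^\top\rho_\psi(O_i),\qquad
\hat H=\mathrm{Ave}\ \hat a_{\mathcal S}(W_i)^\top g(O_i).
$$
The estimator is the root $\hat\Psi=\Gamma_N(0)/\hat H$. Its sandwich variance is
$$
\widehat{\mathrm{Var}}_{\rm Sand}=\frac{\hat\Omega}{N\hat H^2},\qquad
\hat\Omega=\mathrm{Ave}\ \{\hat a_{\mathcal S}(W_i)^\top\rho_{\hat\Psi}(O_i)\}^2.
$$
Both are set to zero if $\hat H=0$.

The estimating equation is unbiased throughout $\mathcal M$. The prior enters only through the choice of instrument.

### 3.2 The bound and its attainment

**Theorem 3.1 (Predictive Efficiency Bound).** Under Assumptions 2.1, 2.2 and 3.1, $I(\hat p_n)=I_n(P)+o_P(1)$, and the following statements hold.

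i. *(Lower bound.)* For every sequence of estimators $T_n$, every loss, every $M_n\to\infty$ and every $\epsilon>0$,
$$
\Pi_n\big\{P:\ \mathrm{Risk}_{n,M_n}(T_n,P)\le R_\ell(I_n(P))-\epsilon\big\}\to0.
$$

ii. *(Attainment and inference.)* There are $m_n<N_n\le n$ with $m_n/n\to1$ such that, for every fixed $M$ and $\epsilon>0$, both
$$
\sup_{P'\in\mathcal N_n(P,M)}\ \sup_x\Big|P'\big(\sqrt{nI_n(P)}\,\{\hat\Psi-\Psi(P')\}\le x\big)-\Pr\{N(0,1)\le x\}\Big|
$$
and
$$
\sup_{P'\in\mathcal N_n(P,M)}P'\big(|nI_n(P)\widehat{\mathrm{Var}}_{\rm Sand}-1|>\epsilon\big)
$$
tend to zero in $\Pi_n$-probability. In particular, the sandwich Wald interval has asymptotically exact coverage in the same sense.

*Proof.* See Supplement S5.1.

Taking truncated quadratic losses in part (i) shows that the local maximum of the scaled mean squared error is at least $1/I_n(P)-o_P(1)$. A point-mass prior gives the classical local asymptotic minimax theorem.

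**Corollary 3.1 (Least Remainder Variance).** Under the same assumptions, the estimator in part (ii) satisfies (1) with $\sqrt nR_{\rm rem}=\mathcal W_n+o_P(1)$. Given $P$, the variable $\mathcal W_n$ has mean zero, covariance $o_P(1)$ with $n^{-1/2}\sum_iD^*(O_i)$, and variance
$$
c_R=\frac1{I_n(P)}-\frac1{I(P)}+o_P(1).
$$
In the trial of Remark 2.1(a), let $\mu_0,\mu_1$ be the outcome regressions and $\hat\mu_0,\hat\mu_1$ their posterior means. Then
$$
c_R=E_P\int\frac{\{(1-\pi)(\hat\mu_1-\mu_1)+\pi(\hat\mu_0-\mu_0)\}^2}{\pi(1-\pi)}\,dQ_W+o_P(1).
$$

*Proof.* See Supplement S5.2.

**Remark 3.1 (Why the sandwich is consistent).** Li and Wu (2026) show that the sandwich misses $c_R$ when the fitted influence function is consistent. For the efficient estimator above, its squared error is itself $c_R$, and the two discrepancies in their Remark 4.1 cancel.

## 4 Estimation and Learning: A Sharp Characterization

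The next result involves no prior. It compares entire risk functions on $\mathcal P$.

**Theorem 4.1 (Equivalence of Estimation and Learning).** Under Assumptions 2.1 and 2.2, fix a loss $\ell$ and $\epsilon\in(0,1)$.

i. Fix $M$ and let $n$ be sufficiently large. For every learner $\alpha$ using $\lfloor(1-\epsilon)n\rfloor$ observations, there is an estimator $T$ using $n$ observations such that
$$
\mathrm{Risk}_{n,M}(T,P)\le R_\ell\{J(\alpha,P)\}+\epsilon\qquad\text{for all }P\in\mathcal P.
$$

ii. Let $M$ and $n$ be sufficiently large. For every estimator $T$ using $n$ observations, there is a learner $\alpha$ using $\lceil(1+\epsilon)n\rceil$ observations such that
$$
\mathrm{Risk}_{n,M}(T,P)\ge R_\ell\{J(\alpha,P)\}-\epsilon\qquad\text{for all }P\in\mathcal P.
$$

The thresholds depend only on $B,B_1,k,\omega,\ell,\epsilon$ and, in part (i), on $M$.

*Proof.* See Supplement S5.3.

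Optimizing both sides gives the minimax value.

**Corollary 4.1 (Minimax Constant).** Let $I_m^*=\sup_\alpha\inf_{P\in\mathcal P}J(\alpha,P)$, where the supremum is over learners using $m$ observations. For large $M$, and then large $n$,
$$
R_\ell\big(I^*_{\lceil(1+\epsilon)n\rceil}\big)-\epsilon\ \le\ \inf_T\sup_{P\in\mathcal P}\mathrm{Risk}_{n,M}(T,P)\ \le\ R_\ell\big(I^*_{\lfloor(1-\epsilon)n\rfloor}\big)+\epsilon.
$$

Some restriction on the covariates is necessary.

**Proposition 4.1 (Many Small Cells).** There is a sequence of models and priors satisfying Assumptions 2.1 and 3.1 for which the conclusion of Theorem 3.1(i) is false.

*Proof.* See Supplement S6.

## 5 Discussion

For the models studied here, the least remainder variance is a property of the nuisance class and the sample size. It is determined by how well the efficient score can be learned. Any exact learning curve for that problem therefore gives an exact efficiency bound. At the optimum, neither the normal approximation nor the sandwich needs a correction.

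The results have limits. The moment function is known and affine in a scalar parameter, so treatment effects with an unknown propensity are not covered. The covariate law is common to the class $\mathcal P$, although the local neighborhoods perturb it. The density bounds exclude Gaussian location families. Finally, we give no convergence rates or computational guarantees. The subsample sizes in Theorem 3.1 and the procedures in Theorem 4.1 come from existence arguments.

---

# Supplementary Material

## S1 Conventions and Preliminary Facts

Constants $C$ depend only on $B,B_1,k,\omega$ and on their subscripts. "Bounded" means bounded by a constant independent of $n$. Norms and inner products are those of $L^2(Q)$ or of the Hilbert space at hand.

**Optimal instruments.** For $q$ in the convex hull of $\mathcal P$, put
$$
f_q=(\Sigma,d)=\Big(\int\rho_{\Psi(q)}\rho_{\Psi(q)}^\top\,q\,d\nu,\ \int gq\,d\nu\Big).
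$$
This function of $w$ takes values in a fixed compact convex set $\mathcal K$, on which the eigenvalues of $\Sigma$ are at least $B^{-2}$. Let block 1 denote the first $k_0$ coordinates and block 2 the rest, omitting empty blocks. Maximizing $\mathcal J$ gives
$$
\begin{aligned}
a_{q,1}&=\{Q_W(\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21})\}^{-1}Q_W(d_1-\Sigma_{12}\Sigma_{22}^{-1}d_2),\\
a_{q,2}&=\Sigma_{22}^{-1}(d_2-\Sigma_{21}a_{q,1}).
\end{aligned}\tag{S1}
$$
Hence $a_q$ is bounded, and
$$
\|a_q-a_{q'}\|+|I(q)-I(q')|\le C\|q-q'\|,\qquad I(q)=\langle a_q^\top g,q\rangle=\langle S_q^2,q\rangle\in[C^{-1},C].\tag{S2}
$$
The lower bound on $I(q)$ comes from taking multiples of $a_0$.

**Constraint operators.** Let $\mathrm{Proj}$ be the projection onto $\mathcal A$, which averages block 1 over $Q_W$. Define
$$
\mathsf R_\psi h=\mathrm{Proj}\int\rho_\psi h\,d\nu,\qquad
\mathsf Gh=\mathrm{Proj}\int gh\,d\nu,\qquad
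\mathsf L_\psi a=\Big(\rho_\psi-\int\rho_\psi d\nu\Big)^{\!\top}\Omega_\psi^{-1}a.
$$
These operators and their $\psi$-derivatives are bounded on $L^2$ and on $L^\infty$. We have $Q\mathsf L_\psi a=0$ and $\mathsf R_\psi\mathsf L_\psi a=a$ for $a\in\mathcal A$. The moment restrictions read $\mathsf R_\psi p=0$. The first-order condition for $a_q$ reads
$$\mathsf R_{\Psi(q)}(qS_q)=\mathsf Gq.\tag{S3}$$

**The limiting learning curve.** In S2–S4 we work along a subsequence on which $\mathbb E\|\hat p_{\lfloor sn\rfloor}\|^2\to F(s)$ for all $s\in(0,3)$. By Helly's theorem, every subsequence has such a further subsequence. The function $F$ is nondecreasing. For $m\le m'$, the martingale property gives
$$\mathbb E\|\hat p_{m'}-\hat p_m\|^2=\mathbb E\|\hat p_{m'}\|^2-\mathbb E\|\hat p_m\|^2.$$
Call $s\in(0,2)$ *good* if $F$ is differentiable at $s$ and continuous at all rational multiples of $s$ in $(0,3)$. Almost every $s$ is good.

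**Local alternatives.** An *auxiliary variable* is conditionally independent of the data given $P$. Each new one is generated with fresh randomness. Let $\mathcal G$ be the $\sigma$-field generated by $P$ and the auxiliary variables.

A *local alternative* is a $\mathcal G$-measurable $P'\in\mathcal N_n(P,M)$, with $M$ fixed. It defines a law $\mathbb P'$ that agrees with the original law $\mathbb P$ on $\mathcal G$ and makes the data i.i.d. $P'$ given $\mathcal G$. On the first $3n$ observations,
$$\mathbb E(d\mathbb P'/d\mathbb P)^2\le(1+BM^2/n)^{3n}=O(1).$$
Every $o_P(1)$ statement therefore remains true under every local alternative. Also, $\Psi(P')-\Psi(P)=O(n^{-1/2})$.

Call a bounded statistic *$P$-determined* if it is within $o_P(1)$ of its conditional mean given $P$. By conditional independence, it suffices that for every $\delta>0$ it be within $\delta+o_P(1)$ of a $\mathcal G$-measurable variable.

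**Weak smallness.** Let $u$ be a bounded random element of a Hilbert space. Call $u$ *$\delta$-small* relative to a $\sigma$-field $\mathcal F$ if
$$|\langle e,u\rangle|\le\delta+o_P(1)$$
for every sequence of $\mathcal F$-measurable $e$ with $\|e\|\le1$. Call $u$ *null* if this holds with $\delta=0$. Equivalently, $\mathbb E\|\mathbb E(u\otimes u\mid\mathcal F)\|_{\rm op}\to0$. We use three facts.

(F1) A bounded $\mathcal F$-measurable linear operator maps $\delta$-small elements to $C\delta$-small elements.

(F2) If $u$ is null, then $\|\mathbb E(u\mid\mathcal F)\|=o_P(1)$.

(F3) If $u$ is null and $v$ is bounded, then $u\otimes v$ is null.

For (F1), apply the adjoint to $e$. For (F2), take $e$ along $\mathbb E(u\mid\mathcal F)$. For (F3), expand a test tensor as $\sum_ie_i\otimes b_i$ in a fixed orthonormal basis $(b_i)$, so that $\sum_i\|e_i\|^2\le1$. Its squared inner product with $u\otimes v$ is at most $\|v\|^2\sum_i\langle e_i,u\rangle^2$. The last sum has conditional mean at most $\|\mathbb E(u\otimes u\mid\mathcal F)\|_{\rm op}$.

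Finally, let $\bar\psi$ be $\Psi(P)$ rounded to a multiple of $1/n$, and put $\mathcal D_m=\sigma(O_1,\dots,O_m,\bar\psi)$. The variable $\bar\psi$ is a proof device. The predictive density $\hat p_m$ does not use it.

## S2 Weak Side Information

A *feature* is a bounded Hilbert-valued function of $P$. Since the prior has finite support, each feature lies in a finite-dimensional space. We write $\mathrm{MI}$ for mutual information.

**Lemma S2.1 (Concentration of Overlaps).** Let $F$ be continuous at $s$, and let $m=\lfloor sn\rfloor$. Given a fixed number of features $z_j$, there is an auxiliary variable $Z$, containing $\bar\psi$, with the following properties. A tilde denotes conditional expectation given $\mathcal F=\sigma(O_1,\dots,O_m,Z)$.

i. Each $z_j-\tilde z_j$ is null relative to $\mathcal F$.

ii. If $z_i$ and $z_j$ lie in the same space, their *overlap* $\langle\tilde z_i,\tilde z_j\rangle$ is within $o_P(1)$ of a bounded function of $(P,Z)$.

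iii. $\|\tilde p-\hat p_m\|=o_P(1)$.

*Proof.* Add to the list the sums of pairs of features lying in a common space, and stack all features into $z$. In this proof, constants may depend on the bound for $z$.

*Step 1: construction.* Put $\lambda=n^{3/4}$ and $L=\lceil n^{1/8}\rceil$. Let $Z^{(i)}=\sqrt\lambda\,z+\xi^{(i)}$ for $i\le L$, with independent standard Gaussian noise. The errors
$$\mathbb E\|z-\mathbb E(z\mid\mathcal D_m,Z^{(1)},\dots,Z^{(i)})\|^2$$
are bounded and nonincreasing in $i$. For some $0\le i<L$, the next decrement is thus at most $\eta_n=C/L$. Set $Z=(\bar\psi,Z^{(1)},\dots,Z^{(i)})$ and $Z'=Z^{(i+1)}=\sqrt\lambda\,z+\xi$. Then
$$\mathrm{MI}(P;Z)\le C\log n+CL\lambda=o(n).$$

*Step 2: part (i).* Let $e$ be an $\mathcal F$-measurable unit vector. Estimating $\langle e,z\rangle$ by $\langle e,Z'\rangle/\sqrt\lambda$ has mean squared error at most $1/\lambda$. Revealing $Z'$ lowers the minimal error by at most $\eta_n$. Hence $\mathbb E\langle e,z-\tilde z\rangle^2\le\lambda^{-1}+\eta_n$.

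*Step 3: part (ii).* Fix a block $j$. Let $q_v$ be the Gaussian density with mean $\sqrt\lambda\,v$ and identity covariance, and let $\bar q=\mathbb E(q_{z_j}\mid\mathcal F)$. Define
$$
\Lambda=\frac2\lambda\log\frac{q_{z_j}}{\bar q}(Z'_j)
=\|z_j-\tilde z_j\|^2+\frac2{\sqrt\lambda}\langle z_j-\tilde z_j,\xi_j\rangle-\frac2\lambda\log\frac{\bar q}{q_{\tilde z_j}}(Z'_j).
$$
In a Gaussian channel, the derivative of the mutual information in $\lambda$ is half the minimum mean squared error, which is nonincreasing in $\lambda$ (Guo, Shamai and Verdú, 2005). Therefore
$$\mathbb E\Lambda=\frac2\lambda\,\mathrm{MI}(z_j;Z'_j\mid\mathcal F)\ge\mathbb E\|z_j-\tilde z_j\|^2-\eta_n.$$
So $\log(\bar q/q_{\tilde z_j})(Z'_j)$ has mean at most $\lambda\eta_n/2$. Its negative part has mean at most $\mathbb E(q_{\tilde z_j}/\bar q)(Z_j')=1$. It follows that
$$\mathbb E\big|\Lambda-\|z_j-\tilde z_j\|^2\big|\le\eta_n+4/\lambda+C/\sqrt\lambda\to0.$$

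Changing one observation multiplies each posterior weight by a factor between $B^{-4}$ and $B^4$. It thus changes $\Lambda$ by at most $C/\lambda$. The inequality of Efron and Stein (1981) gives
$$\mathrm{Var}(\Lambda\mid P,Z,Z')\le Cm/\lambda^2\to0.$$
Hence $\|z_j-\tilde z_j\|^2$ is $L^1$-close to a function of $(P,Z,Z')$. Averaging over $\xi$ shows that it is $L^1$-close to a function of $(P,Z)$. By part (i),
$$\|\tilde z_j\|^2=\|z_j\|^2-\|z_j-\tilde z_j\|^2+o_P(1).$$
Polarization gives part (ii).

*Step 4: part (iii).* Fix a small $\gamma>0$. The chain rule gives
$$\sum_{m\le i\le(s+\gamma)n}\mathrm{MI}(Z;O_{i+1}\mid O_1,\dots,O_i)\le\mathrm{MI}(P;Z)=o(n).$$
Some term in the sum is $o(1)$. That term is the expected Kullback–Leibler divergence of $p_i^Z:=\mathbb E(p\mid O_1,\dots,O_i,Z)$ from $\hat p_i$. Pinsker's inequality and boundedness give $\mathbb E\|p_i^Z-\hat p_i\|^2\to0$. Consequently
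$$\mathbb E\|\tilde p-\hat p_m\|^2\le\mathbb E\|p_i^Z\|^2-\mathbb E\|\hat p_m\|^2\le F(s+\gamma)-F(s)+o(1).$$
Now let $\gamma\to0$. ∎

## S3 The Least Favorable Direction

We use two standard facts (Nourdin and Peccati, 2012, Chapter 2). Let $\mathsf H_i(A)$ be the element of the $i$th Hermite chaos associated with a tensor $A$. Then $\|\mathsf H_i(A)\|_2\le\sqrt{i!}\,\|A\|$, with equality for symmetric $A$. First, hypercontractivity gives
$$\|\mathsf H_i(A)\|_r\le(r-1)^{i/2}\|\mathsf H_i(A)\|_2\qquad(r\ge2).$$
Second, for symmetric tensors,
$$
\mathsf H_i(A)\mathsf H_j(A')=\sum_{r\le\min(i,j)}r!\binom ir\binom jr\mathsf H_{i+j-2r}(A\otimes_rA'),\tag{S4}
$$
where $\otimes_r$ contracts $r$ pairs of indices.

**Proposition S3.1 (Removing the Data from the Direction).** Let $F$ be continuous at $s$, let $m=\lfloor sn\rfloor$, and write $\hat p=\hat p_m$.

i. The difference $p-\hat p$ is null relative to $\mathcal D_m$, and $\Psi(\hat p)=\Psi(P)+o_P(1)$.

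ii. The statistics $\|\hat p\|^2$ and $I(\hat p)$ are $P$-determined.

iii. For every $\delta>0$ there is a $\mathcal G$-measurable function $h$ with
$$\|h\|_\infty\le C_\delta,\qquad Qh=0,\qquad \mathsf R_{\Psi(P)}h=\mathsf Gp,$$
such that $h-\hat pS_{\hat p}$ is $\delta$-small relative to $\mathcal D_m$.

*Proof.* Part (i) and the claim about $\|\hat p\|^2$ follow from Lemma S2.1 applied to the feature $p$.

Call a bounded random function *representable* if, for every $\delta>0$, it differs from some $\mathcal G$-measurable $h$ with $\|h\|_\infty\le C_\delta$ by an element that is $\delta$-small relative to $\mathcal D_m$. The main claim is that
$$\hat p\,\phi(f_{\hat p})\ \text{ is representable for every continuous }\phi:\mathcal K\to\mathbb R.\tag{S5}$$

By the Weierstrass theorem we may take $\phi$ to be a monomial. Let $f_1,\dots,f_J$ be the corresponding coordinates of $f_p$, with repetitions allowed. For any $\mathcal F$ supplied by Lemma S2.1, part (i) above and part (iii) of that lemma give
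$$\|\hat p\,\phi(f_{\hat p})-\tilde p\,\tilde f_1\cdots\tilde f_J\|=o_P(1).$$
We regard all functions as functions of $(x,y)$, through $w=\Phi(x)$. The features constructed below do not depend on $\mathcal F$, which is chosen last.

*Step 1: reduction to polynomials.* The factors $\tilde p,\tilde f_1,\dots,\tilde f_J$ are bounded. By Assumption 2.2 and convexity, they are noise-stable with modulus $C\omega$. Replace them one at a time, each by the Hermite truncation at degree $D$ of its Ornstein–Uhlenbeck smoothing at time $\tau$.

The smoothing error tends to zero in $L^2$ as $\tau\to0$. Being bounded, it also tends to zero in $L^4$. For fixed $\tau$, choose $r>2$ with $r-1<e^{2\tau}$. By hypercontractivity, the truncation error has $L^r$ norm at most
$$C\sum_{i>D}\big(e^{-\tau}\sqrt{r-1}\big)^i.$$
The factors already replaced have bounded moments of every order, and the remaining factors are bounded. By Hölder's inequality, we can choose $\tau$ and then $D$ at each stage so that the total $L^2$ error is at most $\delta$.

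These operations are linear and nonrandom. We have therefore reduced to a product $\tilde z_0\tilde z_1\cdots\tilde z_J$ of conditional means of *polynomial features*. By this we mean features that are polynomials in $x$ of bounded degree, with Gaussian $L^2$ norm bounded uniformly in $y$. Only $z_0$ depends on $y$.

*Step 2: a product of two factors.* Let $z$ and $z'$ be polynomial features, with $z'$ free of $y$. By (S4), the product $zz'$ is a sum of boundedly many terms $\mathsf T(AA'^\top)$. The matrices $A$ and $A'$ are flattenings of Hermite coefficients of $z$ and $z'$. Their columns are indexed by the contracted indices, and $y$ is part of the row index of $A$. The map $\mathsf T$ is linear, acts separately for each $y$, and is bounded from the Hilbert–Schmidt norm to $L^2$. Likewise, $\tilde z\tilde z'$ is the sum of the terms $\mathsf T(\tilde A\tilde A'^\top)$.

Keep the $L$ leading terms of each singular value decomposition:
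$$A=\sum_{i\le L}u_i\otimes v_i+E,\qquad A'=\sum_{j\le L}u'_j\otimes v'_j+E'.$$
Here $u_i=Av_i$ and $u_j'=A'v_j'$, and we pad with zeros if necessary. The errors $E$ and $E'$ have bounded Hilbert–Schmidt norm and operator norm $O(L^{-1/2})$. So do their conditional means. Dropping them therefore changes $\tilde A\tilde A'^\top$ by $O(L^{-1/2})$ in Hilbert–Schmidt norm.

Include $u_i,v_i,u_j',v_j'$ among the features. By Lemma S2.1(i), (F2) and (F3), the conditional mean of a tensor product of two of them equals the tensor product of their conditional means, up to $o_P(1)$. Thus
$$
\tilde A\tilde A'^\top=\sum_{i,j\le L}\langle\tilde v_i,\tilde v'_j\rangle\ \mathbb E(u_i\otimes u'_j\mid\mathcal F)+O(L^{-1/2})+o_P(1).
$$
Each $\mathsf T(u_i\otimes u_j')$ is again a polynomial feature, because $u_i=Av_i$ is bounded uniformly in $y$. To any prescribed accuracy, then, $\tilde z\tilde z'$ is a finite combination of conditional means of polynomial features, with overlaps as coefficients.

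*Step 3: proof of (S5).* Apply Step 2 successively to the factors, choosing $L$ afresh at each stage. On polynomials of bounded degree, multiplication is bounded in $L^2$, with a constant depending only on the degrees. We obtain
$$\Big\|\tilde z_0\cdots\tilde z_J-\sum_\beta c_\beta\tilde z_\beta\Big\|\le\delta+o_P(1).$$
The sum has boundedly many terms, each $z_\beta$ is a polynomial feature, and each $c_\beta$ is a product of overlaps.

Now apply Lemma S2.1 to all the features that have appeared. It gives bounded functions $\bar c_\beta(P,Z)=c_\beta+o_P(1)$. The function $h=\sum_\beta\bar c_\beta z_\beta$ is $\mathcal G$-measurable, and $h-\sum_\beta c_\beta\tilde z_\beta$ is null.

By hypercontractivity, $h$ is bounded in $L^4$. Truncating it at a large constant therefore costs at most $\delta$ in $L^2$. Finally, take its conditional expectation given $(\Phi(x),y)$, which leaves inner products with functions of $(w,y)$ unchanged. This proves (S5).

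*Step 4: the efficient score.* Testing (S5) against the constant function shows that $Q_W\phi(f_{\hat p})$ is $P$-determined. By (S1) and (S2), so are $a_{\hat p,1}$ and $I(\hat p)$. This completes part (ii).

Representability is preserved by sums, by multiplication by bounded nonrandom functions, and by multiplication by bounded $P$-determined scalars. Hence (S1) and (S5) show that $\hat pS_{\hat p}$ is representable. Let $h_1$ represent it with accuracy $\delta$.

By part (i),
$$Q(\hat pS_{\hat p})=P(a_{\hat p}^\top\rho_{\Psi(P)})+o_P(1)=o_P(1).$$
So $h_2=h_1-Qh_1$ has accuracy $2\delta$. Put
$$h=h_2+\mathsf L_{\Psi(P)}(\mathsf Gp-\mathsf R_{\Psi(P)}h_2).$$
This function satisfies both constraints. By (S3), the added term equals
$$\mathsf L_{\Psi(\hat p)}\{\mathsf G(p-\hat p)-\mathsf R_{\Psi(\hat p)}(h_2-\hat pS_{\hat p})\}+o_P(1),$$
which is $C\delta$-small by (F1). Rescaling $\delta$ proves part (iii). ∎

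## S4 The Score Identity and the Gaussian Limit

### S4.1 Subsample averages

Fix a local alternative $P'$. For a symmetric function $U$ of $N$ observations, which may depend on $\mathcal G$, define
$$
\nabla U(o)=\sqrt N\Big\{U(O_1,\dots,O_{N-1},o)-\int U(O_1,\dots,O_{N-1},\cdot)\,dQ\Big\}
$$
and
$$
\mathcal E(U)=N\,\mathbb E'\,\mathrm{Var}(U\mid O_1,\dots,O_{N-1},\mathcal G).
$$
Since $p'\ge1/(2B)$ for large $n$, we have $\mathbb E'\|\nabla U\|^2\le2B\,\mathcal E(U)$.

Let $U_N$ be U-statistics with a common kernel, and put $\mathcal V(N)=\mathbb E'\mathrm{Var}(U_N\mid\mathcal G)$. The Hoeffding decomposition gives constants $c_j\ge0$, not depending on $N$, such that
$$\mathcal V(N)=\sum_{j\ge1}c_j\Big/\binom Nj,\qquad \mathcal E(U_N)=\sum_{j\ge1}jc_j\Big/\binom Nj.$$
Hence $N\mathcal V(N)$ and $N\mathcal E(U_N)$ are nonincreasing, and $\mathcal V(N)-\mathcal V(N+1)=\mathcal E(U_N)/(N+1)$. Summing from $N_0$ to $N-1$ gives
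$$
\mathcal E(U_N)\le\frac{N_0}{N-N_0}\{\mathcal V(N_0)-\mathcal V(N)\}.\tag{S6}
$$

Now fix continuity points $s<s'$ of $F$, and put
$$m=\lfloor sn\rfloor,\qquad N=\lfloor s'n\rfloor,\qquad \kappa=F(s')-F(s),$$
$$I_*=\mathbb E\{I(\hat p_m)\mid P\},\qquad \Delta=\sqrt N\,\Gamma_N\{\Psi(P')\}.$$
The following facts hold under every local alternative.

(F4) $\mathbb E'\|\hat p_N-\hat p_m\|^2\to\kappa$.

Indeed, Proposition S3.1(i), applied at $s$ and at $s'$, gives $\langle\hat p_N-\hat p_m,\hat p_m\rangle=o_P(1)$. So the squared distance is $\|\hat p_N\|^2-\|\hat p_m\|^2+o_P(1)$. It is $P$-determined, and therefore has the same limiting mean under $\mathbb P'$ as under $\mathbb P$.

(F5) $E_{P'}\Delta=0$ and $\mathbb E'\Delta^2+\mathcal E(\Delta)\le C_{s,s'}$.

For a single training set, the held-out terms are conditionally independent and centered. Their average has variance at most $C/(N-m)$, and averaging over training sets cannot increase it. For $\mathcal E(\Delta)$, use (S6) with $N_0$ midway between $m$ and $N$.

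(F6) Both $\hat H$ and $\hat\Omega$ equal $I_*+o_P(1)$, and $\mathcal E(\hat H)\to0$.

For a single training set, the held-out average in $\hat H$ is $\langle\hat a_m^\top g,p\rangle+o_P(1)$. By Proposition S3.1 and (S2), this equals $I_*+o_P(1)$. The convergence holds in $L^2$, so it survives averaging over training sets. Then $\hat\Psi-\Psi(P)=o_P(1)$ by (F5), and the same argument applies to $\hat\Omega$. The last claim follows from (S6) with $N_0$ midway.

### S4.2 The score identity

Take $h$ from Proposition S3.1(iii) at the point $s'$, with accuracy $\delta$. For bounded $t$, define
$$
\psi_t=\Psi(P')+t/\sqrt N,\qquad p_t=(1-\mathsf L_{\psi_t}\mathsf R_{\psi_t})(p'+th/\sqrt N).
$$
For large $n$, each $p_t$ is a local alternative with parameter $\psi_t$, and $p_0=p'$.

Since $\mathsf R_{\Psi(P)}h=\mathsf Gp$, the function $\mathsf R_{\psi_t}(p'+th/\sqrt N)$ and its $t$-derivative are uniformly $O(1/n)$. Therefore
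$$\sqrt N\,\partial_tp_t=h+O(n^{-1/2})\quad\text{in }L^\infty.$$

Write $E_t$ for expectation over the data under $p_t$, given $\mathcal G$, and write $\mathcal E_t$ for the corresponding $\mathcal E$. Put
$$
\Delta_t=\sqrt N\,\Gamma_N(\psi_t),\qquad b_t=\sqrt N(\psi_t-\bar\psi),\qquad \Xi=\sqrt N\,\Gamma_N(\bar\psi)=\Delta_t+b_t\hat H.
$$
The variable $b_t$ is bounded and $\Xi$ is $\mathcal D_N$-measurable. By (F6), $\mathcal E_t(\Xi)=\mathcal E_t(\Delta_t)+o(1)$.

**Lemma S4.1 (Score Identity).** Let $V$ be symmetric and $\mathcal D_N$-measurable, with $|V|\le1$ and $\mathcal E_t(V)=O(1)$. Let $\varphi$ be a $\mathcal G$-measurable function with $|\varphi|,|\varphi'|,|\varphi''|\le c$, and put $U=V\varphi(\Xi)$. Uniformly for bounded $t$,
$$
\mathbb E\big|\partial_tE_tU-E_t(U\Delta_t)\big|\le Cc\,(\delta+\sqrt\kappa)\{\mathcal E_t(V)+\mathcal E_t(\Delta_t)\}^{1/2}+o(1).\tag{S7}
$$
Moreover, under every local alternative,
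$$
\mathbb E\big|E_{P'}\Delta^2-I_*\big|\le C\{\kappa\,\mathcal E(\Delta)\}^{1/2}+o(1).\tag{S8}
$$

*Proof.* Symmetry and the conditional centering of the kernel give the exact identities
$$
\partial_tE_tU=E_t\langle\nabla U,\sqrt N\partial_tp_t\rangle,\qquad
E_t(U\Delta_t)=E_t\langle\nabla U,\,p_t\,\hat a_m^\top\rho_{\psi_t}\rangle.
$$
Their difference is $E_t\langle\nabla U,e_1+e_2\rangle$, where
$$e_1=\sqrt N\partial_tp_t-p_t\,\hat a_N^\top\rho_{\psi_t},\qquad e_2=p_t(\hat a_N-\hat a_m)^\top\rho_{\psi_t}.$$
Both functions are bounded in $L^\infty$ and have $Q$-mean zero. By Proposition S3.1 and (F1), $e_1$ is $\delta$-small relative to $\mathcal D_N$. By (S2) and (F4), $\mathbb EE_t\|e_2\|^2\le C\kappa+o(1)$.

Taylor expansion in the last observation gives
$$\nabla U=c_1\nabla V+c_2\nabla\Xi+\text{constant}+r,$$
where $|c_1|,|c_2|\le c$ and
$$\|r\|_{L^1(Q)}\le Cc(\|\nabla V\|^2+\|\nabla\Xi\|^2)/\sqrt N.$$
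The constant contributes nothing, and $r$ contributes $o(1)$. After normalization, $\nabla V$ and $\nabla\Xi$ are $\mathcal D_N$-measurable unit vectors, so the smallness of $e_1$ applies to them. Cauchy–Schwarz now gives (S7). The argument applies along any bounded sequence $t_n$, which gives the uniformity.

The same calculation applies to $U=\Xi$, with no Taylor remainder. Here $E_t\Xi=b_tE_t\hat H$. By (F5) and (F6),
$$\partial_tE_t\Xi=I_*+o(1),\qquad E_t(\Xi\Delta_t)=E_t\Delta_t^2+o(1)$$
in $L^1$. Set $t=0$ and let $\delta\to0$ after $n\to\infty$ to obtain (S8). ∎

### S4.3 Choice of the subsampling fraction

The product $\kappa\,\mathcal E(\Delta)$ in (S8) is not automatically small, because $\mathcal E(\Delta)$ can grow as $s'\downarrow s$.

**Lemma S4.2 (A Scale with Negligible Fold Covariance).** Let $s$ be good and let $\eta>0$. There is a continuity point $s'\in(s,s+\eta)$ such that $\limsup_n\kappa\,\mathcal E(\Delta)\le\eta$ under every local alternative.

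*Proof.* Keep $m=\lfloor sn\rfloor$ fixed, and write $v(N)=\mathbb E'\Delta^2$. This is nonincreasing in $N$.

*Step 1: a variance bound independent of the number of folds.* This step is a stability argument of the kind used for cross-validation (e.g., Bayle et al., 2020). Fix an integer $K\ge2$ and put $b=\lfloor m/K\rfloor$. Among $m+b$ observations choose $K+1$ disjoint folds of size $b$. Let $\zeta_i$ be the average of $\hat a^\top\rho_{\Psi(P')}$ over fold $i$, where $\hat a$ is trained on the other $m$ observations. For $i=1,2$, let $\zeta_i^0$ be the version trained without folds 1 and 2.

Conditional centering and Cauchy–Schwarz give
$$
\mathbb E'\zeta_1\zeta_2=\mathbb E'(\zeta_1-\zeta_1^0)(\zeta_2-\zeta_2^0)\le\frac Cb\,\mathbb E'\|\hat p_m-\hat p_{m-b}\|^2.
$$
Also $\mathbb E'\zeta_1^2\le C/b$. The statistic $\Gamma_{m+b}\{\Psi(P')\}$ is the permutation average of the mean of the $\zeta_i$. By (F4) and differentiability at $s$,
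$$\limsup_nv(m+b)\le C+CK\{F(s)-F(s-s/K)\}\le C_s.$$

*Step 2: comparison of scales.* Take $K=2^{4J}$ with $J$ large. For $0\le j\le3J$, put $\gamma_j=2^j/K$ and $s_j=s(1+\gamma_j)$. Let $v_j,\mathcal E_j,\kappa_j$ be the values of $v,\mathcal E(\Delta),\kappa$ at $s'=s_j$. All inequalities below hold up to $o(1)$.

We have $v_0\le C_s$, $\kappa_j\le C_s\gamma_j$ and $\gamma_j\le2^{-J}$. By (S6),
$$\mathcal E_j\le v_j+C(v_{j-1}-v_j)/\gamma_j.$$
Together with (S8), this gives
$$
|v_j-\mathbb EI_*|^2\le C\kappa_j\mathcal E_j\le C_s(v_{j-1}-v_j+2^{-J}).\tag{S9}
$$
Each of the ranges $1\le j\le J$ and $2J<j\le3J$ contains an index with $v_{j-1}-v_j\le C_s/J$. At both indices, $|v_j-\mathbb EI_*|\le C_s/\sqrt J$. Monotonicity then gives $v_{2J-1}-v_{2J}\le C_s/\sqrt J$. Applying (S9) once more yields
$$\kappa_{2J}\,\mathcal E_{2J}\le C_s/\sqrt J.$$
The constant does not depend on the alternative. Take $s'=s_{2J}$ with $J$ large. ∎

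### S4.4 The Gaussian limit

**Proposition S4.3 (Limit Experiment).** Let $s$ be good, and let $m=\lfloor sn\rfloor$.

i. There is a sequence $N>m$ with $N/n\to s$ such that the following holds under every local alternative. The variables $\hat H$, $\hat\Omega$ and $E_{P'}\Delta^2$ equal $I_*+o_P(1)$. The bounded Lipschitz distance between the law of $\Delta$ under $P'$ and $N(0,I_*)$ is $o_P(1)$.

ii. If $s>1$ and $M_n\to\infty$, every sequence of estimators $T_n$ satisfies
$$\mathrm{Risk}_{n,M_n}(T_n,P)\ge R_\ell(sI_*)-o_P(1).$$

*Proof.* *Step 1: change of measure.* Given $\eta$, choose $s'$ by Lemma S4.2. Let $V=1$. When $s>1$, also allow $V$ to be the permutation average, over $N$ observations, of a $\mathcal D_n$-measurable statistic bounded by one. By (S6), $\mathcal E_t(V)\le C_s$. Since $\kappa\le C_s\eta$, fact (F5) lets us choose $\delta$ so that the right side of (S7) is at most $C_sc\sqrt\eta+o(1)$.

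Put $\bar\Delta=\Xi-b_0I_*$. By (F6), $\Delta_t=\bar\Delta-tI_*+o_P(1)$, with a bounded error. Let $\chi_L$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-L,L]$ and supported in $[-L-1,L+1]$. For fixed $u$, define
$$\varphi_t(x)=\chi_L(x)\exp\{(u-t)x-(u^2-t^2)I_*/2\}.$$
Then $\partial_t\varphi_t(x)=-(x-tI_*)\varphi_t(x)$. In the total derivative of $E_t\{V\varphi_t(\bar\Delta)\}$, this cancels the leading term supplied by (S7). Integrating from $0$ to $u$ gives
$$
\mathbb E\Big|E_u\{V\chi_L(\bar\Delta)\}-E_0\big\{V\chi_L(\bar\Delta)e^{u\bar\Delta-u^2I_*/2}\big\}\Big|\le C_{s,u,L}\sqrt\eta+o(1).\tag{S10}
$$

These estimates hold along every sequence of choices. They are therefore uniform in $V$, in bounded $u$, and in alternatives with a given $M$. By a diagonal argument, we may let $\eta\to0$ so slowly with $n$ that the left sides of (S8) and (S10), and the errors in (F6), tend to zero for every fixed $u$, $L$ and $M$. Then $N/n\to s$. For part (ii), we slow the diagonal further, so that $p_u\in\mathcal N_n(P,M_n)$ for bounded $u$ and large $n$.

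*Step 2: normality.* Applying (S8) under $p_u$ gives $\limsup_n\mathbb EE_u\bar\Delta^2\le C_u$. Hence
$$\limsup_n\mathbb E\{1-E_u\chi_L(\bar\Delta)\}\le C_u/L^2.$$
Let $\mu_n$ be the law of $\bar\Delta$ under $P'$, given $\mathcal G$. The random pairs $(\mu_n,I_*)$ are tight. By (S10) with $V=1$, any limit $(\mu,I)$ in distribution satisfies
$$\mathbb E\Big|\int\chi_L(x)e^{ux-u^2I/2}\mu(dx)-1\Big|\le C_u/L^2.$$
Let $L\to\infty$. Almost surely, $\int e^{ux}\mu(dx)=e^{u^2I/2}$ for all rational $u$, so $\mu=N(0,I)$. This proves part (i).

*Step 3: the lower bound.* Take $P'=P$. Let $V$ be the permutation average of
$$\ell\{\sqrt n(T_n-\bar\psi)-u/\sqrt s\},$$
with any randomization averaged out. By uniform continuity of $\ell$, the risk of $T_n$ at $p_u$ is $E_uV+o(1)$.

Multiply $V$ by $\chi_L(\bar\Delta)\le1$ and apply (S10). Then integrate over $|u|\le c$ against the $N(0,c)$ density $w_c$. This yields
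$$
\mathrm{Risk}_{n,M_n}(T_n,P)\ge E_0\Big[\chi_L(\bar\Delta)\inf_y\int_{-c}^c\ell(y-u/\sqrt s)\,e^{u\bar\Delta-u^2I_*/2}w_c(u)\,du\Big]-o_P(1).
$$
The bracket is a bounded continuous function of $(\bar\Delta,I_*)$. By Step 2 we may replace $\bar\Delta$ by a $N(0,I_*)$ variable.

Without the two truncations, the result is the Bayes risk for estimating $u/\sqrt s$ from one $N(uI_*,I_*)$ observation under the prior $w_c$. The posterior is normal, and its mean minimizes the posterior loss. That Bayes risk is therefore $R_\ell\{s(I_*+1/c)\}$.

Since $0\le\ell\le1$, the truncations cost at most the probability that $|u|>c$ or that the observation exceeds $L$ in absolute value. Let $L\to\infty$ and then $c\to\infty$. The convergence is uniform over $I_*\in[C^{-1},C]$. ∎

## S5 Proofs of the Main-Text Results

We first record a consequence of Proposition S3.1. Let $s$ be a continuity point of $F$, and let $\alpha$ be a learner using at most $m=\lfloor sn\rfloor$ observations. The function $2\alpha^\top g-(\alpha^\top\rho_{\Psi(\hat p_m)})^2$ is bounded and $\mathcal D_m$-measurable. Hence $\mathcal J(\alpha,P)=\mathcal J(\alpha,\hat p_m)+o_P(1)$, and so
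$$
J(\alpha,P)\le I_*+o_P(1),\qquad J(\hat a_m,P)=I_*+o_P(1).\tag{S11}
$$

### S5.1 Proof of Theorem 3.1

Pass to a subsequence as in S1. Assumption 3.1 makes $F$ continuous at 1. Proposition S3.1(ii) and (S11) then give $I(\hat p_n)=I_n(P)+o_P(1)$. By (S2),
$$\limsup_n\mathbb E|I_*-I_n(P)|\to0\quad\text{as }s\to1.$$
Part (i) follows from Proposition S4.3(ii) by letting good points $s$ decrease to 1.

For part (ii), note that $\sqrt N\{\hat\Psi-\Psi(P')\}=\Delta/\hat H$. For each $P$ in the finite support, choose a nearly worst $P'\in\mathcal N_n(P,M)$. This choice is a local alternative. Apply Proposition S4.3(i) and let good points $s$ increase to 1. The prior means of both displayed suprema become arbitrarily small. So does
$$\mathbb E\big\{|E_P\Delta^2-I_n(P)|+|\hat H-I_n(P)|\big\}.$$

It remains to choose a single sequence. For an integer $j$, take $M=j$ and $\epsilon=1/j$, and minimize the sum of these three errors over $(1-1/j)n\le m<N\le n$. Every subsequence has a further subsequence on which this minimum tends to zero. The minimum therefore tends to zero along the whole sequence. Now let $j=j_n\to\infty$ slowly. ∎

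### S5.2 Proof of Corollary 3.1

Take $P'=P$, and put
$$\mathcal W_n=\Delta/I_n(P)-n^{-1/2}\sum_iS_P(O_i)/I(P).$$
This variable has mean zero given $P$. By S5.1, $E_P\Delta^2=I_n(P)+o_P(1)$. Conditional centering and (S3) give
$$
\mathrm{Cov}_P\Big(\Delta,\ N^{-1/2}\sum_iS_P(O_i)\Big)=E_PP(\hat a_m^\top\rho_{\Psi(P)}S_P)=E_P\hat H=I_n(P)+o_P(1).
$$
The stated variance and covariance follow.

In the trial example, $\hat p_n$ lies in $\mathcal M$ and has regressions $\hat\mu_0,\hat\mu_1$. Thus $1/I(\hat p_n)$ is the variance under $\hat p_n$ of the AIPW score built from them. By Proposition S3.1(i), this equals the variance of the same score under $P$, up to $o_P(1)$. That variance is $1/I(P)$ plus the displayed integral. Taking $E_P$ completes the proof. ∎

### S5.3 Proof of Theorem 4.1

We use the following form of the minimax theorem (Fan, 1953). Consider a family of convex, lower semicontinuous functions on a compact convex set. If every finite convex combination of them is nonpositive somewhere, then they are all nonpositive at a common point.

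*Part (i).* Consider the randomized estimators with values in $[-B-1,B+1]$. The experiment is dominated by $Q^n$. These estimators therefore form a compact convex set in the weak topology, and their risks are continuous and affine (Strasser, 1985).

Suppose that part (i) fails along a sequence $n\to\infty$. Then there are finitely supported priors on pairs $(P,P')$, with $P'\in\mathcal N_n(P,M)$, under which every estimator has average risk greater than $\mathbb ER_\ell\{J(\alpha,P)\}+\epsilon$. Such a prior specifies a prior $\Pi_n$ and a local alternative.

Pass to a subsequence as in S1, and take a good $s\in(1-\epsilon,1)$. By Proposition S4.3(i), the estimator $\hat\Psi$, clipped to the interval, has average risk at most $\mathbb ER_\ell(sI_*)+o(1)$. For $s$ close to 1, this contradicts (S11).

*Part (ii).* Suppose that it fails along a sequence with $n\to\infty$ and $M_n\to\infty$. Define the bounded function
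$$j(P)=\min\{x\ge0:\ R_\ell(x)\le\mathrm{Risk}_{n,M_n}(T,P)+\epsilon/2\}.$$
Choose $\epsilon'>0$ such that $R_\ell(x-\epsilon')\le R_\ell(x)+\epsilon/2$ for all $x$. By supposition, no learner satisfies $J(\alpha,P)\ge j(P)-\epsilon'$ for all $P$.

The learners form a weakly compact convex subset of an $L^2$ space. On this set $J(\cdot,P)$ is concave and norm continuous, hence weakly upper semicontinuous. The minimax theorem gives finitely supported priors such that
$$\mathbb EJ(\alpha,P)<\mathbb Ej(P)-\epsilon'\quad\text{for every learner }\alpha.$$

Pass to a subsequence, and take a good $s\in(1,1+\epsilon)$ close to 1. By Proposition S4.3(ii), $I_*\ge j(P)$ with probability tending to one. By (S11), the learner $\hat a_m$ then has $\mathbb EJ(\hat a_m,P)\ge\mathbb Ej(P)-o(1)$. This is a contradiction. ∎

## S6 Proof of Proposition 4.1 (Many Small Cells)

Let $W=(G,\sigma)$ be uniform on $\{1,\dots,K\}\times\{\pm1\}$, with $n/K\to\lambda>0$. Let $A\in\{0,1\}$ be an independent fair coin, and let $Y'\in\{\pm1\}$ have conditional mean $A\sigma\theta_G$. Under the prior, the $\theta_j$ are independent and uniform on $\{\pm\tau\}$, for a fixed $\tau\in(0,1)$. Take $k_0=1$ and
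$$\rho_\psi=(2AY'-\psi,\ 2A-1).$$
Then $\Psi(P)=0$, and Assumption 2.1 holds. Adding or changing one observation changes $\|\hat p_m\|^2$ by $O(1/n)$, so Assumption 3.1 also holds.

*Step 1: the predictive bound.* Put $\mu(W)=\sigma\theta_G$ and $\phi_f=2AY'-(2A-1)f(W)$. Then
$$\mathrm{Var}_P(\phi_f)=2-2\langle f,\mu\rangle+\|f\|^2,$$
and hence $1/I(\hat p_n)=2-\|\hat\mu\|^2$, where $\hat\mu$ is the posterior mean of $\mu$.

The number of observations with $A=1$ in a cell is asymptotically Poisson with mean $\lambda/2$. A single such observation gives $|\hat\mu|=\tau^2$ on that cell. By bounded differences, $\|\hat\mu\|^2$ concentrates. By symmetry, $I_n(P)=\mathbb EI(\hat p_n)$ for every $P$ in the support. Therefore
$$1/I_n(P)=2-\lambda\tau^4/2+O(\lambda^2)+o(1).$$

*Step 2: an estimator with smaller variance.* Let $T=n^{-1}\sum_i\phi_{f_{-i}}(O_i)$, where
$$
f_{-i}(j,\sigma)=\sum_{l\ne i}\mathbf 1\{G_l=j\}\,c(\sigma\sigma_l)A_lY'_l,\qquad c(x)=\frac{\tau^2x}{1+\tau^2x/2}.
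$$
This estimator is unbiased throughout $\mathcal M$. Let $\xi$ be a uniform sign. Up to $o(1)$,
$$E_P\langle f_{-1},\mu\rangle=\tfrac\lambda2\tau^2E\{\xi c(\xi)\},\qquad E_P\|f_{-1}\|^2=\tfrac\lambda2Ec(\xi)^2+O(\lambda^2).$$
By conditional centering, two summands of $T$ are correlated only through the terms in which each uses the other's observation. Their covariance, multiplied by $n-1$, tends to $\frac\lambda4\tau^2E\{\xi c(\xi)^2\}$. Adding these contributions gives
$$
n\mathrm{Var}_P(T)=2-\frac\lambda2\,\frac{\tau^4}{1-\tau^4/4}+O(\lambda^2)+o(1).
$$
Each contribution changes by $O(M_n/\sqrt n)$ over $\mathcal N_n(P,M_n)$. Take $M_n=n^{1/4}$ and $\lambda$ small. The local maximum of the scaled mean squared error of $T$ is then below $1/I_n(P)$ by a fixed margin. Theorem 3.1(i) therefore fails for the loss $\min(x^2/L,1)$ with $L$ large. ∎
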